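# Approximating the Optimal Allocation with Monotone Submodular Quadratic Utility Functions for Any Number of Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal allocation problem in combinatorial auctions in which every utility function is quadratic, monotone and submodular. Shioura and Suzuki gave a 0.874-approximation algorithm for two bidders; for more bidders, standard LP rounding gives the ratio 3/4. We present two randomized polynomial-time algorithms in which the number of bidders is part of the input. The first has ratio 0.8. The second has ratio $\alpha^*-\varepsilon$ for any fixed $\varepsilon>0$, where $\alpha^*$ is the integrality gap of a semidefinite relaxation. Under the unique games conjecture, the ratio $\alpha^*+\varepsilon$ is NP-hard to achieve, so the second algorithm is essentially optimal. We do not determine $\alpha^*$. Using two computer-assisted Gaussian inequalities, one due to Brakensiek, Huang and Zwick and one from a preprint of Heilman, we show that $0.805\le\alpha^*<0.9181$.

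**Keywords:** Combinatorial optimization, allocation problem, submodular function, combinatorial auction, semidefinite programming, approximation threshold

## 1. Introduction

In a combinatorial auction, a set $V=\{1,\dots,n\}$ of items is divided among a set $M=\{1,\dots,m\}$ of bidders. Bidder $i$ values bundles by a utility function $f_i:2^V\to\mathbb R_+$. The *optimal allocation problem* asks for a partition $(S_1,\dots,S_m)$ of $V$ that maximizes $\sum_i f_i(S_i)$.

A general utility function takes exponential space to write down. A succinct class that still expresses interactions between items is that of *quadratic* functions [5, 6]:

$$
f_i(X)=\sum_{u,v\in X,\ u<v}a_i(u,v)+\sum_{v\in X}b_i(v)\qquad(X\subseteq V). \tag{1.1}
$$

We treat the case of substitutable items, in which each $f_i$ is of the form (1.1) and is *monotone* and *submodular*. We denote this problem by (SUB), and its restriction to $m$ bidders by (SUB$|m$). The coefficients are rational and are given explicitly. The ratio of a randomized algorithm refers to the expected value of its output. Our aim is to find the best polynomial-time approximation ratio for (SUB) with no restriction on $m$.

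### 1.1. Previous results

Shioura and Suzuki [18] classified the optimal allocation problem with quadratic utility functions by the type of utility and the number of bidders. They proved that (SUB$|m$) is NP-hard for $m\ge2$, and gave a 0.874-approximation for (SUB$|2$) by a reduction to the directed max cut problem. For (SUB$|m$) with $m\ge3$ they gave no approximation algorithm, and their inapproximability bound requires non-monotone utilities. They also studied supermodular utilities, which we do not consider here.

For general monotone submodular utilities, the ratio $1-1/e$ is achievable [19]. The utilities in (SUB) are coverage functions in which each element is covered by at most two items (see Section 2). Hence standard LP rounding [1, 8] gives the ratio 3/4, which is the best ratio for arbitrary $m$ that we know of. The underlying LP cannot do better: its integrality gap tends to 3/4 when two bidders both value a bundle by the number of edges it covers in a large complete graph.

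For each *fixed* $m$, the problem is a constraint satisfaction problem over a domain of size $m$. The results of Raghavendra [15] and Raghavendra and Steurer [16] then give an algorithm that is optimal under the unique games conjecture (UGC) [11]. They give no numerical ratio, and the running time bound is doubly exponential in a polynomial of $m$. They therefore do not give a polynomial-time algorithm for (SUB).

A proof of the UGC has recently been announced [14]. We keep the UGC as an explicit assumption in the hardness statements; the algorithms do not use it.

### 1.2. Our results

Let $\alpha(m)$ be the integrality gap for $m$ bidders of the semidefinite programming (SDP) relaxation defined in Section 2, and put $\alpha^*=\inf_m\alpha(m)$.

**Theorem 1.1.** *Let $\varepsilon>0$ be fixed.*

(i) *The problem* (SUB), *with $m$ part of the input, has a randomized polynomial-time $0.8$-approximation algorithm. Moreover, $\alpha^*\ge0.805$.*

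(ii) *The problem* (SUB), *with $m$ part of the input, has a randomized polynomial-time $(\alpha^*-\varepsilon)$-approximation algorithm. Under the UGC, the ratio $\alpha^*+\varepsilon$ is NP-hard to achieve.*

(iii) *For every $m\ge3$,*
$$
\alpha(m)\le\frac{19}{24}+\frac{3\arccos^2(-1/4)}{8\pi^2}=0.918004\ldots.
$$
*Under the UGC, the ratio $0.9181$ is NP-hard to achieve for* (SUB$|m$).

(iv) *The problem* (SUB$|2$) *has a randomized polynomial-time $(\beta-\varepsilon)$-approximation algorithm, where $\beta=0.940165\ldots$. Under the UGC, the ratio $\beta+\varepsilon$ is NP-hard to achieve.*

Table 1: Approximation ratios for (SUB). Hardness assumes the UGC.

| | $m=2$ | $m$ part of the input |
|---|---|---|
| Shioura and Suzuki [18] | 0.874 | none |
| LP rounding [1, 8] | 0.75 | 0.75 |
| Algorithms in Theorem 1.1 | $\beta-\varepsilon$ | $\alpha^*-\varepsilon$, where $\alpha^*\ge0.805$ |
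| Hardness in Theorem 1.1 | $\beta+\varepsilon$ | $\alpha^*+\varepsilon$, where $\alpha^*<0.9181$ |

The main contributions are (i) and (ii).

- Part (i) comes from a new rounding in which every bidder has its own Gaussian vector and the items coordinate on which bidder to test. The analysis uses an inequality of Brakensiek, Huang and Zwick [3].
- Part (ii) comes from a reduction that merges the bidders into a constant number of classes while almost preserving the SDP value. The results of [15, 16] can then be applied.

Part (iii) rests on a theorem in the preprint of Heilman [10]. Part (iv) follows directly from known results on MAX 2-SAT [2, 3, 13]. The exact value of $\alpha^*$ remains open; in particular, we do not prove that the ratio 0.874 is achievable for three or more bidders.

Section 2 introduces the relaxation. Section 3 treats a fixed number of bidders and proves (iii) and (iv). Section 4 treats an arbitrary number of bidders and proves (i) and (ii).

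## 2. Clause Representation and SDP Relaxation

Write $a_i(v,u)=a_i(u,v)$, and put

$$
w_i(u,v)=-a_i(u,v),\qquad c_i(v)=b_i(v)+\sum_{u\ne v}a_i(u,v).
$$

By [18, Theorem 2.1], $f_i$ is monotone and submodular if and only if all $w_i(u,v)$ and $c_i(v)$ are nonnegative. Expanding gives

$$
f_i(X)=\sum_{u<v}w_i(u,v)\,\mathbf 1[u\in X\text{ or }v\in X]+\sum_v c_i(v)\,\mathbf 1[v\in X]. \tag{2.1}
$$

Thus an instance of (SUB) is the same as a nonnegatively weighted collection of clauses of two kinds. A *binary clause* $(u,v;i)$ asks that bidder $i$ receive $u$ or $v$. A *unit clause* $(v;i)$ asks that bidder $i$ receive $v$. Two items are *adjacent* if they occur together in a binary clause of positive weight.

The relaxation has a unit vector $\mathbf e$ and a vector $\mathbf x_v^i$ for each item $v$ and bidder $i$:

$$
\begin{aligned}
\text{Maximize}\quad&\sum_{i}\sum_{u<v}w_i(u,v)\bigl(\|\mathbf x_u^i\|^2+\|\mathbf x_v^i\|^2-\langle\mathbf x_u^i,\mathbf x_v^i\rangle\bigr)+\sum_i\sum_v c_i(v)\|\mathbf x_v^i\|^2\\
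\text{subject to}\quad&\sum_i\mathbf x_v^i=\mathbf e,\qquad\langle\mathbf x_v^i,\mathbf x_v^j\rangle=0\qquad(v\in V,\ i\ne j),\\
&\langle\mathbf x_u^i,\mathbf x_v^j\rangle\ge0\qquad(u,v\text{ adjacent},\ i,j\in M).
\end{aligned}
$$

For an instance $I$, let $\mathrm{OPT}(I)$ be its optimal value and $\mathrm{SDP}(I)$ the optimal value of the relaxation. An allocation gives a feasible solution with vectors in $\{\mathbf 0,\mathbf e\}$, so $\mathrm{OPT}(I)\le\mathrm{SDP}(I)$. The relaxation can be solved in polynomial time up to any fixed relative error. As usual, we ignore issues of numerical precision.

Define $\alpha(m)$ as the infimum of $\mathrm{OPT}(I)/\mathrm{SDP}(I)$ over the nonzero instances with $m$ bidders. Adding a bidder with zero utility leaves OPT unchanged and does not decrease SDP. Hence $\alpha(m)$ is nonincreasing and tends to $\alpha^*$.

We use the following notation whenever a feasible solution and a binary clause $(u,v;i)$ of positive weight are fixed. Put

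$$
\mu(j,l)=\langle\mathbf x_u^j,\mathbf x_v^l\rangle,\qquad x_j=\|\mathbf x_u^j\|^2,\qquad y_j=\|\mathbf x_v^j\|^2,\qquad z_j=\mu(j,j).
$$

The constraints show that $\mu$ is a probability distribution on $M\times M$ with marginals $(x_j)$ and $(y_j)$. We abbreviate

$$
x=x_i,\quad y=y_i,\quad z=z_i,\quad p=x-z,\quad q=y-z,\quad s=x+y-z.
$$

The contribution of the clause to the SDP objective is its weight times $s$. We have

$$
p,q\ge0,\qquad p+q\le s,\qquad 1-s=\sum_{j,l\ne i}\mu(j,l)\ge0,\qquad xy=zs+pq. \tag{2.2}
$$

Finally, we write $t^+=\max\{t,0\}$.

## 3. Results for a Fixed Number of Bidders

### 3.1. Approximability

We begin by recalling the general results for constraint satisfaction problems.

**Theorem 3.1** ([15, 16]). *Fix a finite domain, a finite set of predicates on it, and $\eta>0$. Consider instances whose weights sum to one, together with their basic SDP relaxation.*

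(i) *If $\mathrm{OPT}\ge\alpha\cdot\mathrm{SDP}$ for every instance, then a randomized polynomial-time algorithm finds an assignment of expected value at least $\alpha\cdot\mathrm{SDP}-\eta$.*

(ii) *If some instance has $\mathrm{SDP}=c$ and $\mathrm{OPT}=c'$, then under the UGC it is NP-hard to distinguish instances with $\mathrm{OPT}\ge c-\eta$ from instances with $\mathrm{OPT}\le c'+\eta$.*

By (2.1), the problem (SUB$|m$) is a problem of this kind with domain $M$. Our relaxation is its basic SDP, with $\mu$ as the local distribution of a binary clause. A uniformly random allocation satisfies each clause with probability at least $1/m$. Therefore $\mathrm{SDP}\ge\mathrm{OPT}\ge1/m$ after normalization, and additive errors can be converted into relative ones.

**Corollary 3.2.** *For fixed $m$ and $\varepsilon>0$, a randomized polynomial-time algorithm for* (SUB$|m$) *finds an allocation of expected value at least $(\alpha(m)-\varepsilon)\mathrm{SDP}(I)$. Under the UGC, the ratio $\alpha(m)+\varepsilon$ is NP-hard to achieve.*

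For $m=2$, regard an item as a Boolean variable that is true when bidder 1 receives it. By (2.1), (SUB$|2$) is then exactly MAX 2-SAT with clauses of the forms $u\vee v$, $\bar u\vee\bar v$, $v$ and $\bar v$. The algorithm of Lewin, Livnat and Zwick [13] has ratio $\beta=0.940165\ldots$ for MAX 2-SAT, up to the error in solving the SDP [3]. Austrin's matching hardness result [2] uses only clauses of the first two forms (see [3, Section 1.1]). This proves Theorem 1.1 (iv).

**Theorem 3.3.** *For every fixed $\varepsilon>0$, the problem* (SUB$|2$) *has a randomized polynomial-time $(\beta-\varepsilon)$-approximation algorithm. Under the UGC, the ratio $\beta+\varepsilon$ is NP-hard to achieve.*

### 3.2. Hardness

We next construct gap instances with three identical bidders. They are based on the following result on the max 3-cut problem. Put

$$
\kappa=\frac7{12}+\frac{3\arccos^2(-1/4)}{4\pi^2}=0.836008\ldots.
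$$

**Theorem 3.4** ([10, Theorem 1.2 and Eq. (2)]). *Let $G,G'$ be standard Gaussian vectors with correlation $-1/2$ in a Euclidean space of dimension at least two. For every measurable partition of the space into three sets, $G$ and $G'$ lie in different sets with probability at most $\kappa$.*

Our construction follows that of Feige and Schechtman [7] for the max cut problem, and uses the complex vectors of Goemans and Williamson [9].

Fix $0<\delta<1/2$. Identify $\mathbb R^{2d}$ with $\mathbb C^d$, and write $(\cdot,\cdot)$ for the Hermitian product, whose real part is the Euclidean inner product. By the law of large numbers, $(G/\|G\|,G'/\|G'\|)$ tends to $-1/2$ in probability as $d\to\infty$.

Partition the unit sphere into finitely many measurable cells, and choose a point $\zeta_u$ in each cell $u$. Call an ordered pair $(u,v)$ of cells *good* if $|(\zeta_u,\zeta_v)+1/2|\le\delta$. The two cells of a good pair are distinct. Take $d$ large and the cells small, so that the cells containing $G/\|G\|$ and $G'/\|G'\|$ form a good pair with probability at least $1-\delta$.

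The items are the cells. For each good pair $(u,v)$ and each $i\in\{1,2,3\}$, include the clause $(u,v;i)$. Its weight is the probability that $G/\|G\|\in u$ and $G'/\|G'\|\in v$. An allocation satisfies one of the three clauses of a pair if it keeps the two items together, and two if it separates them. Hence $\mathrm{OPT}\le1+\kappa$ by Theorem 3.4.

To bound the SDP value, let $\omega$ be a primitive cube root of unity. Let $(\phi_u)$ be an orthonormal family in another complex space, and set

$$
\xi_u=\sqrt{1-2\delta}\,\zeta_u\oplus\sqrt{2\delta}\,\phi_u,\qquad
\mathbf x_u^j=\tfrac13\bigl(\mathbf e\oplus\sqrt2\,\omega^j\xi_u\bigr)\quad(j=1,2,3).
$$

Then $\sum_j\mathbf x_u^j=\mathbf e$, and

$$
\langle\mathbf x_u^j,\mathbf x_v^l\rangle=\tfrac19\bigl(1+2\operatorname{Re}\bigl(\omega^{j-l}(\xi_u,\xi_v)\bigr)\bigr).
$$

This vanishes for $u=v$ and $j\ne l$. For a good pair we have $|(\xi_u,\xi_v)|\le(1-2\delta)(1/2+\delta)\le1/2$, so the inner products are nonnegative. Thus the solution is feasible.

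For a good pair we also have $\operatorname{Re}(\xi_u,\xi_v)\le-1/2+2\delta$. Hence the values $s$ of its three clauses sum to at least $2-4\delta/3$, and $\mathrm{SDP}\ge(1-\delta)(2-4\delta/3)$. Letting $\delta\to0$, and using Corollary 3.2 and the monotonicity of $\alpha(m)$, we obtain Theorem 1.1 (iii).

**Theorem 3.5.** *For every $m\ge3$ we have $\alpha(m)\le(1+\kappa)/2<0.9181$. Under the UGC, the ratio $0.9181$ is NP-hard to achieve for* (SUB$|m$).

## 4. Results for an Arbitrary Number of Bidders

### 4.1. Approximation algorithm by SDP rounding

Our rounding combines two known devices. One is correlated sampling by exponential clocks [4], a form of the Kleinberg–Tardos rounding [12]. The other is Gaussian threshold rounding that preserves marginals, as used by Raghavendra and Tan [17]. Each item uses the clocks to choose a bidder, called its *pivot*, and is then offered to the pivot by a threshold test. Different bidders use independent Gaussian vectors, so two items with different pivots behave independently.

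Fix a feasible SDP solution. For an item $u$, write $x_j=\|\mathbf x_u^j\|^2$. If $x_j=1$ for some $j$, allocate $u$ to $j$. Otherwise, define a distribution $\pi_u$ on $M$ as follows. If all $x_j$ are at most $1/2$, let $\pi_u(j)=x_j$. If $x_k>1/2$ for some $k$, let

$$
\pi_u(k)=\frac12,\qquad\pi_u(j)=\frac{x_j}{2(1-x_k)}\quad(j\ne k).
$$

In both cases,

$$
\min\{x_j,1/2\}\le\pi_u(j)\le1/2\qquad(j\in M). \tag{4.1}
$$

For each bidder $j$, draw an exponential random variable $E_j$ of mean one and a standard Gaussian vector $\mathbf g_j$. All of these are independent, and they are shared by the items. Each remaining item $u$ is treated as follows, where $\Phi$ is the standard normal distribution function.

1. Let the pivot $J_u$ be the bidder $j$ with $\pi_u(j)>0$ that minimizes $E_j/\pi_u(j)$.
2. For $j=J_u$, allocate $u$ to $j$ if the following event occurs:
$$
H_{u,j}:\qquad\frac{\langle\mathbf g_j,\ \mathbf x_u^j-x_j\mathbf e\rangle}{\sqrt{x_j(1-x_j)}}\ge\Phi^{-1}(1-x_j).
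$$
3. Otherwise, allocate $u$ to a bidder $l\ne j$ with probability $x_l/(1-x_j)$, independently of everything else.

Since $\langle\mathbf x_u^j,\mathbf e\rangle=x_j$, the left-hand side in Step 2 is standard normal, and $\Pr[H_{u,j}]=x_j$. Therefore, whatever the pivot is, bidder $l$ receives $u$ with probability $x_l$. In particular, unit clauses lose nothing.

We now fix a binary clause $(u,v;i)$ and use the notation of Section 2. Let $P$ be the probability that bidder $i$ receives both $u$ and $v$. The clause is satisfied with probability $x+y-P$, so it suffices to prove

$$
P\le z+0.195\,s. \tag{4.2}
$$

If $pq=0$, then $P\le\min\{x,y\}=z$. By symmetry, we may thus assume $0<p\le q$. Then $0<x,y<1$, and both items have pivots.

For each bidder $j$ with $x_jy_j>0$, define

$$
r_j=\Pr[J_u=J_v=j],\qquad C_j=\Pr[H_{u,j}\cap H_{v,j}]-x_jy_j.
$$

For the other bidders, put $r_j=C_j=0$. Finally, put

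$$
r=\Bigl(\frac1p+\frac1{\min\{q,1/2\}}-1\Bigr)^{-1}\le\frac13,\qquad
\Lambda=0.06\bigl(1+(q-1/2)^+\bigr). \tag{4.3}
$$

**Lemma 4.1.** *We have $r_j\le1/2$ for every $j$, and $r_i\ge r$.*

*Proof.* The pivot $J_u$ has distribution $\pi_u$, so the first claim follows from (4.1). Both pivots equal $i$ when $E_j>t_jE_i$ for every $j\ne i$, where

$$
t_j=\max\Bigl\{\frac{\pi_u(j)}{\pi_u(i)},\frac{\pi_v(j)}{\pi_v(i)}\Bigr\}.
$$

Conditioning on $E_i$ and bounding each maximum by a sum gives

$$
r_i=\Bigl(1+\sum_{j\ne i}t_j\Bigr)^{-1}\ge\Bigl(\frac1{\pi_u(i)}+\frac1{\pi_v(i)}-1\Bigr)^{-1}.
$$

Since $p\le1/2$, the bound (4.1) gives $\pi_u(i)\ge p$ and $\pi_v(i)\ge\min\{q,1/2\}$. □

To estimate $C_i$ we use the following rigorous, computer-assisted result. It is restated here in terms of probabilities instead of biases.

**Theorem 4.2** ([3, Theorem 3.2]). *Let $0<x,y<1$ and $(x+y-1)^+\le z\le\min\{x,y\}$. Let $N,N'$ be jointly normal standard variables with correlation $(z-xy)/\sqrt{x(1-x)y(1-y)}$. Put $\tilde x=\beta x+(1-\beta)/2$ and $\tilde y=\beta y+(1-\beta)/2$. Then*

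$$
\Pr\bigl[N\ge\Phi^{-1}(1-\tilde x)\ \text{ or }\ N'\ge\Phi^{-1}(1-\tilde y)\bigr]\ge\beta(x+y-z).
$$

**Lemma 4.3.** *We have $C_j\le(z_j-x_jy_j)^+$ for every $j$, and $C_i\le z-xy+\Lambda$.*

*Proof.* For the first claim we may assume $x_jy_j>0$. The normal variables defining $H_{u,j}$ and $H_{v,j}$ have correlation

$$
\rho=\frac{z_j-x_jy_j}{\sqrt{x_j(1-x_j)y_j(1-y_j)}}.
$$

The probability that both exceed given thresholds is nondecreasing in $\rho$. Hence $C_j\le0$ if $\rho\le0$.

If $\rho>0$, let $(h_k)$ and $(h_k')$ be the coefficients of the two indicator functions in the orthonormal Hermite basis. By the Cauchy–Schwarz inequality,

$$
C_j=\sum_{k\ge1}\rho^kh_kh_k'\le\rho\sqrt{x_j(1-x_j)y_j(1-y_j)}=z_j-x_jy_j.
$$

For the second claim, put $\lambda=1-\beta<0.06$. Let $\tilde H$ and $\tilde H'$ be the two events in Theorem 4.2, for the normal variables defining $H_{u,i}$ and $H_{v,i}$. Then

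$$
\Pr[\tilde H\cap\tilde H']\le\tilde x+\tilde y-\beta(x+y-z)=z+\lambda(1-z).
$$

Moreover, $\Pr[H_{u,i}\setminus\tilde H]=(x-\tilde x)^+=\lambda(x-1/2)^+$, and similarly for $v$. Therefore

$$
\Pr[H_{u,i}\cap H_{v,i}]\le z+\lambda\bigl(1-z+(x-1/2)^++(y-1/2)^+\bigr).
$$

Recall that $x\le y$. If $x>1/2$, then $-z+(x-1/2)^++(y-1/2)^+=s-1\le0$. If $x\le1/2$, the same expression equals $(y-1/2)^+-z\le(q-1/2)^+$. In both cases the probability is at most $z+\Lambda$. □

The next lemma controls the correlation that is created when the two items share a pivot other than $i$.

**Lemma 4.4.** *It holds that*

$$
P\le xy\,\frac{1+s}{2s}+r_iC_i.
$$

*Proof.* Condition on the clocks and the Gaussian vectors. Then $u$ and $v$ are allocated independently. Bidder $i$ receives $u$ with probability

$$
x+\bigl(\mathbf 1[H_{u,i}]-x\bigr)\quad\text{if }J_u=i,\qquad
x-\frac{x}{1-x_j}\bigl(\mathbf 1[H_{u,j}]-x_j\bigr)\quad\text{if }J_u=j\ne i.
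$$

The analogous formulas hold for $v$. The pivots are independent of the Gaussian vectors, and distinct pivots use independent Gaussian vectors. Hence

$$
P=xy+r_iC_i+xy\sum_{j\ne i}\frac{r_jC_j}{(1-x_j)(1-y_j)}. \tag{4.4}
$$

For fixed $z_j$, the function $(z_j-x_jy_j)/((1-x_j)(1-y_j))$ is nonincreasing in each of $x_j,y_j\in[z_j,1)$. Indeed, its partial derivatives have the signs of $z_j-y_j$ and $z_j-x_j$. It is therefore at most $z_j/(1-z_j)$.

By (2.2), $\sum_{j\ne i}z_j\le1-s$, and so $1-z_j\ge s$ for $j\ne i$. By Lemmas 4.1 and 4.3, the sum in (4.4) is at most

$$
\frac12\sum_{j\ne i}\frac{z_j}{s}\le\frac{1-s}{2s}.
$$

Substituting this bound in (4.4) proves the lemma. □

**Lemma 4.5.** *Let $0<p\le q$ and $\sigma=p+q\le1$, and define $r$ and $\Lambda$ by* (4.3). *Then*

$$
pq\,\frac{1+\sigma}{2\sigma}-r\,(pq-\Lambda)^+\le0.195\,\sigma.
$$

*Proof.* Write $q=\sigma(1/2+d)$ with $0\le d<1/2$, and put

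$$
h=\frac{pq}{\sigma}=\sigma\Bigl(\frac14-d^2\Bigr)\le\frac14,\qquad A=\frac h2-0.07\le0.055,\qquad D=\frac hr.
$$

Direct calculation gives

$$
pq\,\frac{1+\sigma}{2\sigma^2}-0.195=A-\frac{d^2}2,\qquad
\frac{r(pq-\Lambda)}{\sigma}=\frac{h^2-(1/4-d^2)\Lambda}{D}.
$$

If $A\le d^2/2$, the claim is immediate. Otherwise it suffices to show that

$$
\Bigl(A-\frac{d^2}2\Bigr)D\le h^2-\Bigl(\frac14-d^2\Bigr)\Lambda. \tag{4.5}
$$

Suppose first that $q\le1/2$. Then $D=1-h$ and $(1/4-d^2)\Lambda\le0.015$. Inequality (4.5) follows from

$$
h^2-0.015-A(1-h)=1.5(h-0.19)^2+0.00085>0.
$$

Suppose next that $q>1/2$. Then $r=p/(1+p)$, so $D=1/2+d+h\le3/4+d$. The left-hand side of (4.5) is at most

$$
\frac{3A}4+Ad-\frac{3d^2}8\le\frac{3A}4+\frac{2A^2}3\le0.79A.
$$

Since $q\le1/2+d$, we have $\Lambda\le0.06(1+d)$, and thus

$$
\Bigl(\frac14-d^2\Bigr)\Lambda\le0.06\Bigl(\frac14+\frac d4-d^2\Bigr)\le0.06\cdot\frac{17}{64}<0.016.
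$$

Inequality (4.5) now follows from

$$
h^2-0.016-0.79A=(h-0.1975)^2+0.00029375>0.\qquad\square
$$

We are ready to prove (4.2). Put $\sigma=p+q\le s$.

If $z\ge xy$, then $r_iC_i\le(z-xy)/2$ by Lemmas 4.1 and 4.3. Lemma 4.4 and (2.2) give

$$
P\le\frac{xy}{2s}+\frac z2=z+\frac{pq}{2s}\le z+\frac s8.
$$

If $z<xy$, then $C_i\le0$. Since $z-xy=z(1-s)-pq$, Lemmas 4.1 and 4.3 give

$$
r_iC_i\le rC_i\le r\min\{0,\ z(1-s)-pq+\Lambda\}\le rz(1-s)-r(pq-\Lambda)^+.
$$

By (2.2), we also have

$$
xy\,\frac{1+s}{2s}=z-\frac{z(1-s)}2+pq\,\frac{1+s}{2s}.
$$

We add these two relations and use $r\le1/2$ and $\sigma\le s$. Lemmas 4.4 and 4.5 then yield

$$
P\le z+pq\,\frac{1+\sigma}{2\sigma}-r(pq-\Lambda)^+\le z+0.195\,s.
$$

This proves (4.2). Every clause is therefore satisfied with probability at least 0.805 times its SDP value. Solving the SDP with a sufficiently small relative error, we obtain Theorem 1.1 (i).

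**Theorem 4.6.** *We have $\alpha^*\ge0.805$. The problem* (SUB), *with $m$ part of the input, has a randomized polynomial-time $0.8$-approximation algorithm.*

### 4.2. Optimal approximation by merging bidders

We now reduce (SUB) to instances with a constant number of bidders. Fix an instance $I$, a feasible SDP solution of value $Z$, and an integer $L\ge3$.

Give each bidder an independent sequence of independent uniform random bits. For $k\ge1$, two bidders belong to the same *class at level $k$* if their first $k$ bits agree. There are at most $2^k$ nonempty classes, and these are the bidders of a new instance $I_k$.

For a class $K$ and an item $u$, define a distribution on $K$ by

$$
\theta_u(j)=\frac{\|\mathbf x_u^j\|^2}{\sum_{l\in K}\|\mathbf x_u^l\|^2}\qquad(j\in K).
$$

If the denominator is zero, take any distribution on $K$. A class that receives $u$ passes it to a member drawn from $\theta_u$, independently for different items. The utility of the class in $I_k$ is defined as the expected total utility of its members.

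This utility is again of the form (2.1). A unit clause $(u;i)$ with $i\in K$ becomes $(u;K)$, with its weight multiplied by $\theta_u(i)$. For a binary clause $(u,v;i)$ of weight $w$, put $\theta=\theta_u(i)$ and $\theta'=\theta_v(i)$. It becomes the three clauses

$$
(u,v;K),\quad(u;K),\quad(v;K)\qquad\text{of weights}\qquad w\theta\theta',\quad w\theta(1-\theta'),\quad w(1-\theta)\theta'.
$$

Hence $I_k$ is an instance of (SUB) that can be constructed in polynomial time. Every allocation for $I_k$ yields a random allocation for $I$ with the same expected value.

At a prescribed level, merging may destroy a constant fraction of the value of a clause. The next lemma shows that, for each clause, the expected relative losses sum to a constant over all levels.

**Lemma 4.7.** *It holds that*

$$
\frac1L\sum_{k=1}^L\mathbb E\bigl[\mathrm{SDP}(I_k)\bigr]\ge\Bigl(1-\frac2L\Bigr)Z.
$$

*Proof.* Put $\mathbf x_u^K=\sum_{j\in K}\mathbf x_u^j$. Items that are adjacent in $I_k$ are adjacent in $I$, so these vectors are feasible for $I_k$. For $i\in K$ we have $\theta_u(i)\|\mathbf x_u^K\|^2=\|\mathbf x_u^i\|^2$. Thus the contributions of the unit clauses of $I$ are preserved.

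Fix a binary clause $(u,v;i)$, and let $K$ be the class of $i$ at level $k$. Per unit of the original weight, the three resulting clauses contribute

$$
x+y-\theta\theta'\langle\mathbf x_u^K,\mathbf x_v^K\rangle=s-\ell_k,\qquad\text{where}\quad
\ell_k=\theta\theta'\langle\mathbf x_u^K,\mathbf x_v^K\rangle-z.
$$

It suffices to show that $\sum_{k=1}^L\mathbb E[\ell_k]\le2s$.

If $x=0$, then $z=0$, and either $\theta=0$ or $\mathbf x_u^K=\mathbf 0$. Hence $\ell_k=0$, and the same holds if $y=0$. Assume therefore that $x,y>0$, and put

$$
Q_k=\sum_{j\in K\setminus\{i\}}\bigl(\mu(i,j)+\mu(j,i)\bigr),\qquad
R_k=\sum_{j,l\in K\setminus\{i\}}\mu(j,l),\qquad t=\frac{x+y}2.
$$

Then $\langle\mathbf x_u^K,\mathbf x_v^K\rangle=z+Q_k+R_k$. Since $\mu$ is nonnegative, $\|\mathbf x_u^K\|^2\ge x+R_k$ and $\|\mathbf x_v^K\|^2\ge y+R_k$. Moreover,

$$
\Bigl(1+\frac{R_k}x\Bigr)\Bigl(1+\frac{R_k}y\Bigr)\ge\Bigl(1+\frac{R_k}{\sqrt{xy}}\Bigr)^2\ge\Bigl(1+\frac{R_k}t\Bigr)^2.
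$$

It follows that $\theta\theta'\le t^2/(R_k+t)^2\le1$, and hence

$$
\ell_k\le Q_k+\frac{t^2R_k}{(R_k+t)^2}. \tag{4.6}
$$

A bidder $j\ne i$ lies in $K$ with probability $2^{-k}$. Therefore

$$
\sum_{k=1}^L\mathbb E[Q_k]\le x+y-2z. \tag{4.7}
$$

To bound the second term in (4.6), condition on the first $k$ bits of all bidders. Each term of $R_k$ is also present in $R_{k+1}$ with probability at most $1/2$. The conditional expectation of $R_{k+1}$ is thus at most $R_k/2$.

Let $\tau=2t/3$ and $\psi(R)=R/(R+\tau)$. This function is increasing and concave on $[0,\infty)$, with values in $[0,1)$. Jensen's inequality gives $\mathbb E[\psi(R_{k+1})]\le\mathbb E[\psi(R_k/2)]$. On the other hand,

$$
\psi(R)-\psi(R/2)=\frac{\tau R}{(R+\tau)(R+2\tau)}\ge\frac{\tau R}{(R+t)^2}.
$$

Summing over the levels, we get

$$
\sum_{k=1}^L\mathbb E\Bigl[\frac{t^2R_k}{(R_k+t)^2}\Bigr]
\le\frac{t^2}\tau\sum_{k=1}^L\mathbb E\bigl[\psi(R_k)-\psi(R_{k+1})\bigr]
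\le\frac{t^2}\tau=\frac34(x+y). \tag{4.8}
$$

By (4.6), (4.7) and (4.8), we conclude that $\sum_k\mathbb E[\ell_k]\le\frac74(x+y)-2z\le2s$. □

The algorithm for a given $\varepsilon\in(0,1/2)$ is as follows.

1. Compute a feasible SDP solution of value $Z\ge(1-\varepsilon/3)\,\mathrm{SDP}(I)$.
2. Put $L=\lceil6/\varepsilon\rceil$, choose $k\in\{1,\dots,L\}$ uniformly at random, and construct $I_k$.
3. Apply the algorithm of Corollary 3.2 to $I_k$ with accuracy $\varepsilon/3$.
4. Pass the items from the classes to the original bidders.

The instance $I_k$ has at most $2^L$ bidders, a number that depends only on $\varepsilon$. The running time is therefore polynomial for fixed $\varepsilon$. By Lemma 4.7, the expected value of the output is at least

$$
\Bigl(\alpha^*-\frac\varepsilon3\Bigr)\Bigl(1-\frac2L\Bigr)\Bigl(1-\frac\varepsilon3\Bigr)\mathrm{SDP}(I)\ge(\alpha^*-\varepsilon)\,\mathrm{OPT}(I).
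$$

For the matching hardness, choose a constant $m$ with $\alpha(m)\le\alpha^*+\varepsilon/2$, and apply Corollary 3.2 with accuracy $\varepsilon/2$. This proves Theorem 1.1 (ii).

**Theorem 4.8.** *For every fixed $\varepsilon>0$, the problem* (SUB), *with $m$ part of the input, has a randomized polynomial-time $(\alpha^*-\varepsilon)$-approximation algorithm. Under the UGC, the ratio $\alpha^*+\varepsilon$ is NP-hard to achieve, even for a constant number of bidders depending on $\varepsilon$.*

The reduction also bounds the rate at which $\alpha(m)$ converges. For $k\le L$ we have $\mathrm{OPT}(I)\ge\mathrm{OPT}(I_k)\ge\alpha(2^L)\,\mathrm{SDP}(I_k)$. Applying Lemma 4.7 to an optimal SDP solution gives

$$
\Bigl(1-\frac2L\Bigr)\alpha(2^L)\le\alpha^*\le\alpha(2^L).
$$

It remains open to locate $\alpha^*$ in the interval $[0.805,\ 0.9181)$. In particular, we do not know whether the three identical bidders of Section 3.2 are already the worst case, that is, whether $\alpha^*=(1+\kappa)/2$.

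## References

[1] A.A. Ageev and M.I. Sviridenko: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, **8** (2004), 307–328.

[2] P. Austrin: Balanced Max 2-Sat might not be the hardest. *Proceedings of STOC*, (2007), 189–197.

[3] J. Brakensiek, N. Huang, and U. Zwick: Tight approximability of MAX 2-SAT and relatives, under UGC. *Proceedings of SODA*, (2024). Numbering as in arXiv:2310.12911.

[4] N. Buchbinder, J. Naor, and R. Schwartz: Simplex partitioning via exponential clocks and the multiway cut problem. *Proceedings of STOC*, (2013), 535–544.

[5] Y. Chevaleyre, U. Endriss, S. Estivie, and N. Maudet: Multiagent resource allocation in $k$-additive domains: preference representation and complexity. *Annals of Operations Research*, **163** (2008), 49–62.

[6] V. Conitzer, T. Sandholm, and P. Santi: Combinatorial auctions with $k$-wise dependent valuations. *Proceedings of AAAI*, (2005), 248–254.

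[7] U. Feige and G. Schechtman: On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, **20** (2002), 403–440.

[8] M.X. Goemans and D.P. Williamson: New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics*, **7** (1994), 656–666.

[9] M.X. Goemans and D.P. Williamson: Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. *Journal of Computer and System Sciences*, **68** (2004), 442–470.

[10] S. Heilman: Sharp hardness for MAX-3-CUT and Quantum MAX-CUT. Preprint, arXiv:2608.00333 (2026).

[11] S. Khot: On the power of unique 2-prover 1-round games. *Proceedings of STOC*, (2002), 767–775.

[12] J. Kleinberg and É. Tardos: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, **49** (2002), 616–639.

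[13] M. Lewin, D. Livnat, and U. Zwick: Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. *Proceedings of IPCO*, (2002), 67–82.

[14] OpenAI: The Unique Games Theorem. Preprint, github.com/openai/math (2026).

[15] P. Raghavendra: Optimal algorithms and inapproximability results for every CSP? *Proceedings of STOC*, (2008), 245–254.

[16] P. Raghavendra and D. Steurer: How to round any CSP. *Proceedings of FOCS*, (2009), 586–594.

[17] P. Raghavendra and N. Tan: Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*, (2012), 373–387.

[18] A. Shioura and S. Suzuki: Optimal allocation problem with quadratic utility functions and its relationship with graph cut problem. *Journal of the Operations Research Society of Japan*, **55** (2012).

[19] J. Vondrák: Optimal approximation for the submodular welfare problem in the value oracle model. *Proceedings of STOC*, (2008), 67–74.
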